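# Separating Contrastive Learning from Cross Entropy in Domain Adaptation: Sample Complexity under Image Style Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Supervised Contrastive loss can remove image style with far fewer labels than Cross Entropy. We first show that collapse on the training set transfers to test images at the statistical cost of a network with a single output, whatever the embedding dimension. This bounds the test Class-wise Mean Maximum Discrepancy (CMMD) without assumptions on the class-conditional distributions. We then compare the two losses for linear encoders and $K$ classes of lesions in Gaussian textures. With a strong texture of rank $r\gg K\gg1$, every contrastive minimizer is exactly invariant after $(1+o(1))r$ images, which is optimal among all learning rules. Cross Entropy stays at chance until about $Kr$ images, up to logarithms. This holds for every weight decay, for every stopping time of gradient flow, and even if each image is supplied in both domains. For the power-law textures used to simulate mammograms, with slope $\beta$, the gap reaches $K^{1-1/\beta}$ up to logarithms.

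## 1. Introduction

Labeled images often come from several domains, and their style can vary much more than the content to be recognized. Domain Adaptation (DA) asks for features that discard the style and keep the content. When annotations are expensive, as in medical imaging, the number of labels needed to learn such features is a central concern.

Quintana et al. (2025) proposed Contrastive Learning (CL) for this purpose. They showed that the CMMD is one term in a high-temperature expansion of the contrastive losses. They also found that contrastive whole-image classifiers trained on a *mixed* dataset, where each mammogram appears in one style, outperform Cross Entropy (CE) trained on an *augmented* dataset, where it appears in both. The expansion does not explain this finding, since it involves neither CE nor the size of the training set.

We show that such an advantage can be proved, and that it can be as large as the number of classes. A collapsed training point imposes equations on the encoder, and the equations from one class help to remove the style from the other classes. CE imposes only inequalities. It can satisfy them by memorizing the styles seen in each class, until every class has enough images of its own.

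### 1.1 Related work

**Domain Adaptation.** Shen et al. (2022) and HaoChen et al. (2022) prove transfer guarantees for the spectral contrastive loss under connectivity assumptions on an augmentation graph. We consider the Supervised Contrastive loss of Khosla et al. (2020), with labels in both domains and no paired images.

**Contrastive Learning.** When features are free variables, the Supervised Contrastive loss and CE have the same optimal geometry: each class collapses to a vertex of a regular simplex (Graf et al., 2021). Behnia and Thrampoulidis (2024) study the contrastive landscape in that model. Collapse need not persist at test time (Hui et al., 2022), although Galanti et al. (2022) give sufficient conditions through Rademacher complexity. Generalization bounds for contrastive objectives appear in Arora et al. (2019), Alon et al. (2024), and Hieu and Ledent (2026). These works do not give a gap in sample complexity between the two losses.

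**Comparisons of linear classifiers.** Removing nuisance variation by pooling within-class scatter is the classical idea behind Fisherfaces and null-space discriminant analysis (Belhumeur et al., 1997; Chen et al., 2000). Our exact recovery result is a version of that idea for normalized features. Efron (1975) showed that logistic regression can be less efficient than discriminant analysis. In sufficiently high effective dimension, maximum-margin classification and least-squares interpolation coincide (Muthukumar et al., 2021; Wang et al., 2021). Our separation occurs in a different regime: the effective dimension exceeds the sample size of each class, but not the total sample size.

### 1.2 Main contributions

- We bound the test CMMD by the excess training loss and the VC dimension of a single output, for any architecture (Theorem 2.4).
- We prove a lower bound for CE that covers weight decay, early stopping, and the augmented dataset (Theorem 4.1).
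- For band-limited textures, we show that CL has optimal sample complexity to first order, while CE needs $K$ times more images up to logarithms (Theorem 4.2).
- We prove a polynomial gap for full-rank power-law textures, where both losses can fit the training set (Theorem 4.3).

## 2. Contrastive Learning and test-time dissimilarity measures

Consider an image $X$ with class $Y\in\{1,\dots,K\}$, $K\ge2$, and domain $D\in\{0,1\}$. The $2K$ pairs $(Y,D)$ are equiprobable. A *mixed dataset* contains $\ell/2$ independent images from each pair, where $\ell\ge2$ is even, so its size is $n=K\ell$. We write $\hat{\mathbb E}$ for the training average and $\hat{\mathbb E}_k$ for the training average within class $k$.

An encoder $h:\mathcal X\to\mathbb R^m$, with $m\ge K-1$, defines the feature map
$$\phi(x)=h(x)/\max\{1,\|h(x)\|\}.$$
This is the usual normalization layer, with its numerical floor rescaled to one. Function classes are assumed suitably measurable.

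### 2.1 Contrastive Learning

**Definition 2.1 (Supervised Contrastive loss).** With $z_i=\phi(x_i)$ and temperature $\tau>0$,
$$\mathcal L=-\frac1{n(\ell-1)}\sum_{i}\ \sum_{j\ne i:\,y_j=y_i}\log\frac{e^{z_i\cdot z_j/\tau}}{\sum_{j'\ne i}e^{z_i\cdot z_{j'}/\tau}}.$$

**Definition 2.2 (Collapse error).** Given unit vectors $v_1,\dots,v_K$, let
$$R=\mathbb E\|\phi(X)-v_Y\|^2,\qquad \hat R=\hat{\mathbb E}\|\phi(X)-v_Y\|^2.$$
Unless stated otherwise, $v_k$ is the direction of $\hat{\mathbb E}_k\phi(X)$, chosen arbitrarily if this mean vanishes.

The next lemma is a quantitative form of the simplex theorem of Graf et al. (2021) (proof in Appendix A).

**Lemma 2.3.** *Let $\mathcal L^*=\log\big(\ell-1+(n-\ell)e^{-K/((K-1)\tau)}\big)$ and $\kappa=2\tau\big(1+e^{2/\tau}/(K-1)\big)$. Then*
$$\hat R\le\kappa(\mathcal L-\mathcal L^*).$$
*Moreover, $\mathcal L=\mathcal L^*$ if and only if $z_i=v_{y_i}$ for all $i$ and $v_k\cdot v_{k'}=-1/(K-1)$ for all $k\ne k'$.*

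### 2.2 Contrastive Learning and Domain Adaptation

Let $m_{k,d}=\mathbb E[\phi(X)\mid Y=k,D=d]$. The test CMMD is given by
$$\mathrm{CMMD}^2=\frac1K\sum_k\|m_{k,0}-m_{k,1}\|^2.$$
The remaining results of this section are proved in Appendix B.

**Theorem 2.4.** *Let $\mathcal H$ be a class of encoders. Suppose that the sets $\{x:g\cdot h(x)\le\xi\}$, with $h\in\mathcal H$, $g\in\mathbb R^m$ and $\xi\in\mathbb R$, have VC dimension at most $V$, where $1\le V\le n$. Put*
$$\varepsilon_n=\frac{36}{n}\Big(2V\log\frac{2en}{V}+K\log2+\log\frac2\delta\Big).$$
*With probability at least $1-\delta$, all $h\in\mathcal H$ and all unit vectors $v_1,\dots,v_K$ satisfy*
$$R\le169(\hat R+\varepsilon_n).\tag{1}$$
*Since $\mathrm{CMMD}^2\le4R$, on the same event*
$$\mathrm{CMMD}^2\le676\big(\kappa(\mathcal L-\mathcal L^*)+\varepsilon_n\big).$$

For a network ending in a linear layer, $g\cdot h$ is the same network with a single output. A linear encoder on $p$ features has $V\le p+1$, although it has $mp$ parameters. Neither the weight norms nor the strength of the style enters the bound.

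Overparameterized linear encoders are handled by separating high-variance and low-variance directions, as in Bartlett et al. (2020). Below, $\|W\|$ is the Frobenius norm.

**Corollary 2.5.** *Let $\mathcal X$ be a Hilbert space and $F$ a fixed subspace of dimension at most $p<n$. Let $X^\perp$ be the projection of $X$ on $F^\perp$, and put*
$$t_F=\|\mathbb E\,X^\perp\!\otimes X^\perp\|_{\rm op}+\|\hat{\mathbb E}\,X^\perp\!\otimes X^\perp\|_{\rm op}.$$
*With probability at least $1-\delta$, every encoder $h(x)=Wx$ satisfies*
$$R\le676\big(\hat R+\varepsilon_n+\|W\|^2t_F\big),$$
*where $\varepsilon_n$ is evaluated at $V=p+1$.*

### 2.3 Contrastive Learning and class-separability

Following Quintana et al. (2025), let $\mathrm{DCMMD}^2$ be the average of $\|m_{k,d}-m_{k',d'}\|^2$ over $k\ne k'$ and all $d,d'$. We classify with the linear rule $\arg\max_k v_k\cdot\phi(x)$.

**Lemma 2.6.** *Let $\gamma=\min_{k\ne k'}\|v_k-v_{k'}\|$. Then $\mathrm{DCMMD}\ge\gamma-2\sqrt R$, and the test error is at most $4R/\gamma^2$. If $\mathcal L=\mathcal L^*$, the test error is at most $2R$.*

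Thus $R$ controls alignment, class-separability, and accuracy together.

## 3. Image model

### 3.1 Datasets

We idealize the synthetic patches of Quintana et al. (2025), which consist of a lesion inserted in a Gaussian texture. Images, or their frozen features, lie in a separable Hilbert space and satisfy
$$X=\mu_{Y,D}+a_DS,\qquad S\sim\mathcal N(0,\Sigma).\tag{2}$$
The texture $S$ is independent of $(Y,D)$. Its covariance is trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The templates satisfy $\|\mu_{k,d}\|\le1$, and the gains satisfy $1\le a_d\le2$.

The *augmented dataset* contains both versions $\mu_{y_i,d}+a_ds_i$, $d=0,1$, of each image of the mixed dataset. It has $2n$ inputs.

### 3.2 Image style heterogeneity

The domain may change both the appearance of each lesion and the strength of the texture. Our positive results assume that a linear filter bank, followed by normalization, eliminates these variations.

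**Definition 3.1 (Linear hidden covariate shift).** The model has a linear hidden covariate shift with *leakage* $\nu$ if there are filters $f_1,\dots,f_K$, with norms at most a constant $C_0$, such that
$$\langle f_k,\mu_{k,d}\rangle\ge1,\qquad \langle f_k,\mu_{k',d}\rangle=0\quad(k'\ne k),\qquad \sum_k\langle f_k,\Sigma f_k\rangle=\nu .$$
The learner knows neither the filters, the templates, nor $\Sigma$.

### 3.3 Model architecture and training methodology

Both methods train a linear map $W$. Taking $m=K$ gives them the same weight matrix size.

**Definition 3.2 (CE classifier).** Let $q(x)$ be the softmax of the logits $\langle w_k,x\rangle+b_k$, and let $\mathcal L_{\rm CE}=-\hat{\mathbb E}\log q_Y(X)$. For $t>0$, a CE classifier is obtained in either of two ways:

- *Weight decay:* minimize $\mathcal L_{\rm CE}+\|W\|^2/(2t)$.
- *Early stopping:* run gradient flow on $\mathcal L_{\rm CE}$ from zero until time $t$.

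The intercepts may be trained or fixed at zero. The value of $t$ may depend on the training set and on the true distribution.

**Definition 3.3 (Contrastive encoder).** A contrastive encoder is a map $W$ of least norm among those with $\mathcal L=\mathcal L^*$ on the mixed dataset.

By Lemma 2.3, it is obtained by fixing a regular simplex and minimizing $\|W\|^2$ subject to $Wx_i=t_iv_{y_i}$ and $t_i\ge1$. This is a convex quadratic program that does not depend on $\tau$. For wide embeddings, local optimization with small weight decay also leads to it (proof in Appendix C).

**Proposition 3.4.** *Suppose that the training inputs are linearly independent and $m\ge n$. For each $\omega>0$, let $W_\omega$ be any local minimizer of $\mathcal L+\omega\|W\|^2$. The family $(W_\omega)$ is bounded, and each of its limit points as $\omega\to0$ is a contrastive encoder.*

## 4. Results

Asymptotic statements refer to sequences of problems with $n\to\infty$. All parameters may vary, except $C_0$ and the slope $\beta$ below. We write $a\ll b$ for $a/b\to0$.

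### 4.1 Cross Entropy memorizes the texture

Let $r_{\rm eff}=\sum_j\min\{1,\lambda_j\}$.

**Theorem 4.1.** *In model (2), suppose that some index $r$ satisfies*
$$\ell\log^3n\ll r,\qquad r_{\rm eff}\log^2n\ll r\lambda_r.\tag{3}$$
*Then every CE classifier, trained on the mixed or the augmented dataset, has expected test accuracy at most $1/K+o(1)$.*

The proof is in Appendix D. Apart from logarithms, condition (3) involves the number $\ell$ of images per class and not the total number $n$. The templates are arbitrary, so the conclusion holds even when the Bayes error is zero.

### 4.2 Band-limited textures

**Theorem 4.2.** *Let $K\ge3$, let $\Sigma$ be $\sigma^2$ times an orthogonal projection of rank $r$, and assume Definition 3.1 with $\nu=0$.*

1. *If $n\ge2K+rK/(K-2)$, then almost surely every global minimizer $W$ of $\mathcal L$ vanishes on the range of $\Sigma$. Its test CMMD and test error are zero.*
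2. *If $n\log^3n\ll Kr$ and $\sigma\gg\log n$, every CE classifier has expected accuracy at most $1/K+o(1)$, even with the augmented dataset.*
3. *Let $n<r$ and $\epsilon>0$. For all sufficiently large $\sigma$, every learning rule has expected accuracy at most $1/K+\epsilon$ on some such model.*

The proof is in Appendix E. When $1\ll K\ll r$, parts 1 and 3 show that CL attains the optimal sample size $(1+o(1))r$. The learned encoder also remains exact in unseen domains that change the texture arbitrarily within the range of $\Sigma$.

The factor $K$ in part 2 cannot be improved beyond logarithms. Any linear classifier that fits the training set generalizes once $n$ exceeds $K(r+K)$ by a logarithmic factor (see Daniely and Shalev-Shwartz, 2014).

### 4.3 Power-law textures

Quintana et al. (2025) filter two-dimensional white noise by $|f|^{-\beta}$, with $1.2\le\beta\le1.6$. The $j$-th covariance eigenvalue is then of order $j^{-\beta}$. We consider this spectrum at infinite resolution, so that no direction is free of texture.

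**Theorem 4.3.** *Let $\lambda_j=Aj^{-\beta}$ with $\beta>1$, and assume Definition 3.1 with $\nu\to0$.*

1. *If $n\gg K+(KA)^{1/\beta}$, the test CMMD and test error of the contrastive encoder tend to zero in probability.*
2. *If $n(\log n)^{3+2/(\beta-1)}\ll KA^{1/\beta}$, every CE classifier has expected accuracy at most $1/K+o(1)$, even with the augmented dataset.*

The proof is in Appendix F. The leakage assumption holds for sufficiently fine lesions. For example, assign to each class a distinct eigenvector of index $j\gg(KA)^{1/\beta}$, with a domain-dependent contrast in $[1/2,1]$.

When $A\ge K^{\beta-1}$, the two sample sizes differ by $K^{1-1/\beta}$, up to logarithms. For instance, let $A=K^\beta$ and $n\asymp K^c$ with $1+1/\beta<c<2$. Then the accuracy of CL on the mixed dataset tends to one, while that of CE on the augmented dataset tends to zero.

## 5. Conclusions

The Supervised Contrastive loss and CE share their optimal geometry for free features, but they can need very different amounts of data. In the models studied here, CL learns the style jointly from all classes, while CE needs enough images in each class. Supplying every image in both domains does not close the gap.

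The separation concerns linear encoders, including linear heads on frozen features that follow (2), and it is asymptotic in $K$. Its mechanism is collapse, so other losses that force collapse may share the advantage. We do not claim that CL always beats CE in deep networks; Alyosify et al. (2026) report experiments where it does not. Indeed, a hidden ReLU layer of width $K$ lets a contrastive model memorize the texture too (end of Appendix D). Determining which nonlinear encoders retain the gap is the main question left open.

## A. Proof of Lemma 2.3

Put $\eta=(n-\ell)e^{-K/((K-1)\tau)}e^{-\mathcal L^*}$, so that $1/\eta\le1+e^{2/\tau}/(K-1)$. Let $Q_i$ be the softmax of $(z_i\cdot z_j/\tau)_{j\ne i}$. Let $Q_i^*$ be its value at a collapsed regular simplex. It spreads mass $1-\eta$ uniformly over the positives and mass $\eta$ uniformly over the negatives. Then
$$\log\sum_{j\ne i}e^{z_i\cdot z_j/\tau}=\frac1\tau\sum_jQ^*_{ij}\,z_i\cdot z_j+\mathrm{Ent}(Q_i^*)+\mathrm{KL}(Q_i^*\|Q_i).$$
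Write $k_+$ and $k_-$ for the average inner products of positive and negative pairs. Averaging over $i$ and subtracting the value at the simplex gives
$$\mathcal L-\mathcal L^*=\frac\eta\tau\Big(\frac K{K-1}-k_++k_-\Big)+\frac1n\sum_i\mathrm{KL}(Q_i^*\|Q_i).\tag{4}$$

Let $\bar z_k$ be the class means, $\bar z$ their average, and $U=K^{-1}\sum_k\|\bar z_k\|^2$. Since $U\le\hat{\mathbb E}\|z\|^2\le1$,
$$k_+=\frac{\ell U-\hat{\mathbb E}\|z\|^2}{\ell-1}\le U,\qquad k_-=\frac{K\|\bar z\|^2-U}{K-1}\ge-\frac U{K-1}.$$
Hence $\mathcal L-\mathcal L^*\ge\eta(1-U)/\tau$. Also $\hat R\le2-\frac2K\sum_k\|\bar z_k\|\le2(1-U)$, which proves the inequality.

If $\mathcal L=\mathcal L^*$, then $\hat R=0$, and (4) forces $Q_i=Q_i^*$. Comparing a negative weight with a positive weight gives $v_k\cdot v_{k'}=-1/(K-1)$. The converse follows by substitution. ∎

## B. Proofs of Theorem 2.4, Corollary 2.5 and Lemma 2.6

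*Proof (Theorem 2.4).* Consider all sets of the form
$$E=\{(x,y):\ g\cdot h(x)\le\xi<g\cdot v_y,\quad g'\cdot h(x)\le\xi'<g'\cdot v_y\}.$$
Each is determined by two sets from the VC class and one subset of labels. By Sauer's lemma, they have at most $(2en/V)^{2V}2^K$ traces on $2n$ points. Lemma G.2 gives, with probability at least $1-\delta$,
$$\mathbb P(E)\le4\hat{\mathbb P}(E)+\varepsilon_n\quad\text{for all such }E.$$
Average over independent pairs $(g,\xi)$ and $(g',\xi')$ distributed as in Lemma G.1. The left side is at least $R/169$ and the right side is at most $\hat R+\varepsilon_n$. This proves (1).

Next, $\|m_{k,0}-m_{k,1}\|^2\le2\sum_d\|m_{k,d}-v_k\|^2$. Jensen's inequality gives $\mathrm{CMMD}^2\le4R$, and Lemma 2.3 concludes. ∎

*Proof (Corollary 2.5).* Let $R_F$ and $\hat R_F$ be the errors of the encoder $x\mapsto W(x-x^\perp)$, with the same vectors $v_k$. These encoders satisfy (1) with $V=p+1$. Normalization is the projection onto the unit ball, so it is 1-Lipschitz. Therefore
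$$R\le2R_F+2\,\mathbb E\|WX^\perp\|^2,\qquad\hat R_F\le2\hat R+2\,\hat{\mathbb E}\|WX^\perp\|^2.$$
The two expectations sum to at most $\|W\|^2t_F$. Combining these bounds with (1) proves the claim. ∎

*Proof (Lemma 2.6).* The average of $\|m_{k,d}-v_k\|^2$ is at most $R$, so Minkowski's inequality gives the DCMMD bound. A classification error implies $\|\phi(X)-v_Y\|\ge\gamma/2$, and Markov's inequality applies. At a regular simplex, $\gamma^2=2K/(K-1)>2$. ∎

## C. Proof of Proposition 3.4

The rows of a local minimizer lie in the span of the inputs, since any other component could be shrunk. Let $H$ have rows $h_i=W_\omega x_i$, let $N=HH^\top$, and let $\Gamma$ be the inverse Gram matrix of the inputs. The matrix $H$ can be varied freely, and $\|W_\omega\|^2=\operatorname{tr}(\Gamma N)$.

**Boundedness.** Put $p_i=(\Gamma N)_{ii}$. Scaling $h_i$ changes $\|W_\omega\|^2$ at rate $2p_i$. It leaves $\mathcal L$ unchanged as long as $\|h_i\|\ge1$. Thus
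$$p_i=0\ \text{ if }\|h_i\|>1,\qquad p_i\ge0\ \text{ if }\|h_i\|=1.\tag{5}$$
Boundedness follows from
$$\|W_\omega\|^2=\sum_{i:\|h_i\|\le1}p_i\le\sqrt n\,\|\Gamma H\|\le\sqrt{n\|\Gamma\|_{\rm op}}\,\|W_\omega\|.$$

**Convergence of the loss.** We use convexity in the Gram matrix, as in Behnia and Thrampoulidis (2024). Let $G^*$ be the $n\times n$ Gram matrix of collapsed simplex features. Let $T$ be diagonal with entries $t_i=\max\{1,\|h_i\|\}$, and set
$$N_\alpha=(1-\alpha)N+\alpha TG^*T.$$
Since $m\ge n$, we can write $H=N^{1/2}O$ with $OO^\top=I$. Then $N_\alpha^{1/2}O$ is a continuous path starting at $H$. Its normalizing factors remain $t_i$, so its feature Gram matrix is $T^{-1}N_\alpha T^{-1}$.

The objective is therefore convex in $\alpha\in[0,1]$, and its local minimum at $\alpha=0$ is global on this segment. Hence
$$\mathcal L(W_\omega)\le\mathcal L^*+\omega\operatorname{tr}(\Gamma TG^*T)=\mathcal L^*+O(\omega).$$

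**Minimality of the norm.** Take a convergent subsequence. If $\|h_i\|<1$, stationarity gives $z_i\cdot\nabla_{z_i}\mathcal L=-2\omega p_i\to0$. By (4), this derivative equals $-2\eta K/(n\tau(K-1))<0$ at the simplex. Thus all $\|h_i\|\ge1$ eventually, and the limit satisfies (5).

In the limit $N=TG^*T$. The squared norm is then $f(t)=t^\top(\Gamma\circ G^*)t$, which is convex by the Schur product theorem. Since $2p_i=t_i\partial_if(t)$, conditions (5) say that $t$ minimizes $f$ over $[1,\infty)^n$. This is the program of Definition 3.3. ∎

## D. Proof of Theorem 4.1

Write $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$. Since $r_{\rm eff}\ge r\min\{1,\lambda_r\}$, condition (3) implies $\lambda_r\ge1$ and $r_{\rm eff}\ge r$ for large $n$. Put $\zeta=\sqrt{2\ell/(r\lambda_r)}$. Then
$$\zeta\sqrt{r_{\rm eff}/\ell}\,\log n\to0.\tag{6}$$

**Step 1: the textures identify the training labels.** Let $g_i=Bs_i\in\mathbb R^r$ be the first $r$ eigen-coordinates of $s_i$, scaled to unit variance. Thus $\|B\|_{\rm op}=\lambda_r^{-1/2}$. Set
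$$G_k=\sum_{i:y_i=k}g_i,\qquad e_k=B^\top G_k/r.$$
The vector $G_k-\mathbf 1_{y_i=k}\,g_i$ is Gaussian, independent of $g_i$, and has covariance at most $\ell I$. Apply Gaussian and chi-square tail bounds, with a union bound over at most $n^2$ pairs. With probability tending to one, for all $i$ and $k$,
$$\|G_k\|^2\le2\ell r,\qquad \big|G_k\cdot g_i/r-\mathbf 1_{y_i=k}\big|\le C\sqrt{\ell\log n/r}.$$
Let $\epsilon=2C\sqrt{\ell\log n/r}+\zeta$, so that $\epsilon\log n\to0$. Then $\|e_k\|\le\zeta$, and every training pair $(x,y)$ satisfies
$$\langle e_y,x\rangle\ge1-\epsilon,\qquad|\langle e_k,x\rangle|\le\epsilon\quad(k\ne y).\tag{7}$$

**Step 2: a bound on sparse averages.** Let $\tilde s_i=(I+\Sigma)^{-1/2}s_i$. Its covariance has trace at most $r_{\rm eff}$ and operator norm at most one.

The polytope $\{c\in\mathbb R^n:\|c\|_\infty\le1,\ \|c\|_1\le\ell\}$ has at most $(2n)^\ell$ vertices, each with exactly $\ell$ nonzero entries, equal to $\pm1$. At a vertex, $\sum_ic_i\tilde s_i$ has the law of $\sqrt\ell\,\tilde s_1$. Gaussian concentration and convexity give
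$$\Big\|\sum_ic_i\tilde s_i\Big\|\le2\sqrt{\ell r_{\rm eff}}$$
on the whole polytope, except with probability at most $(2n)^\ell e^{-r_{\rm eff}/2}\to0$.

Let $\psi$ be any function on the training set with $|\psi|\le1$ and $K\hat{\mathbb E}|\psi|\le1$. Take $c_i$ to be the average of $a_d\psi/2$ over the versions of image $i$. This vector lies in the polytope. Using also $\|\mu_{k,d}\|\le1$, we obtain for every $u$
$$K\big|\hat{\mathbb E}[\psi\langle u,X\rangle]\big|\le5\sqrt{r_{\rm eff}/\ell}\,\big(\|u\|^2+\|u\|_\Sigma^2\big)^{1/2}.\tag{8}$$
In Steps 3–5, we fix a training set satisfying (7) and (8).

**Step 3: typical pairs of classes.** Let $\bar q=q$ for weight decay. For early stopping, let $\bar q$ be the average of $q$ over times in $[0,t]$. Stationarity in the first case, and integration in the second, give
$$w_k=t\,\hat{\mathbb E}[(\mathbf 1_{Y=k}-\bar q_k)X].\tag{9}$$

For the flow, we also need to control how fast predictions change. Let $\Theta=(W,b)$. Since $\ddot\Theta=-\nabla^2\mathcal L_{\rm CE}\,\dot\Theta$,
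$$-\frac12\frac{d}{ds}\|\dot\Theta\|^2=\hat{\mathbb E}\operatorname{Var}_{k\sim q}\big(\langle\dot w_k,X\rangle+\dot b_k\big)\ge\hat{\mathbb E}\|\dot q\|_1^2.$$
The last inequality is Cauchy–Schwarz. In particular, $\|\dot\Theta\|$ is nonincreasing. The integral of its square is at most the initial loss $\log K$. Hence
$$\int_{t/2}^t\hat{\mathbb E}\|\dot q\|_1^2\,ds\le\tfrac12\|\dot\Theta(t/2)\|^2\le\frac{\log K}t.$$

Fix $\Lambda\ge1$ and put $\bar w=\|W\|/\sqrt K$. For distinct $k,k'$, let $u=w_k-w_{k'}$. Call the pair *typical* if
$$\|u\|\le\Lambda\bar w,\qquad K\hat{\mathbb E}[\bar q_k+\bar q_{k'}]\le\Lambda,$$
and, in the case of the flow, if also
$$\int_{t/2}^t\hat{\mathbb E}_j\|\dot q\|_1^2\,ds\le\frac{\Lambda\log K}t\qquad(j=k,k').\tag{10}$$
By Markov's inequality, all but a fraction $6/\Lambda$ of the pairs are typical.

We claim that, for large $n$, every typical pair satisfies $\|u\|_\Sigma>\Lambda\|u\|$. Suppose that one does not. Then the right side of (8) is at most $M\|u\|$, where
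$$M=5\sqrt{(1+\Lambda^2)r_{\rm eff}/\ell}.$$
By (6), $M\zeta\log n\to0$. Taking $\psi=\mathbf 1_{Y=j}\operatorname{sign}\langle u,X\rangle$ gives
$$\hat{\mathbb E}_j|\langle u,X\rangle|\le M\|u\|\qquad(j=k,k').\tag{11}$$

**Step 4: both classes must already be fitted.** Put
$$\rho=\mathbf 1_{Y=k}-\mathbf 1_{Y=k'}-q_k+q_{k'},$$
and define $\bar\rho$ in the same way from $\bar q$. By (9), $u=t\hat{\mathbb E}[\bar\rho X]$. We have $|\bar\rho|\le2$ and $K\hat{\mathbb E}|\bar\rho|\le2+\Lambda$. Applying (8) to $\bar\rho/(2+\Lambda)$ gives $K\|u\|^2\le(2+\Lambda)Mt\|u\|$, so $K\|u\|\le(2+\Lambda)Mt$.

Since $\bar\rho\ge0$ on class $k$, (7) yields
$$(1-\epsilon)\hat{\mathbb E}_k\bar\rho-(2+\Lambda)\epsilon\le\frac Kt\langle u,e_k\rangle\le(2+\Lambda)M\zeta.$$
Thus $\hat{\mathbb E}_k\bar\rho=o(1/\log n)$.

We deduce that the final classifier has $\hat{\mathbb E}_k\rho\le1/2$. For weight decay this is immediate. For the flow, let $\alpha=1/(16\Lambda\log K)$. By (10) and Cauchy–Schwarz, $\hat{\mathbb E}_k\rho$ varies by at most $1/4$ on $[(1-\alpha)t,t]$. A final value above $1/2$ would therefore give $\hat{\mathbb E}_k\bar\rho\ge\alpha/4$, which is false for large $n$.

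By symmetry, both $\hat{\mathbb E}_k[q_k-q_{k'}]$ and $\hat{\mathbb E}_{k'}[q_{k'}-q_k]$ are at least $1/2$. Exchange the two classes if necessary so that $b_k\le b_{k'}$. With $\Delta(x)=\langle u,x\rangle+b_k-b_{k'}$,
$$q_k-q_{k'}=q_k(1-e^{-\Delta})\le\max\{\Delta,0\}\le|\langle u,x\rangle|.$$
Together with (11), this gives $M\|u\|\ge1/2$.

**Step 5: the texture would fit them more cheaply.** Put $\theta=\bar w/(4\zeta)$. Step 4 and typicality give
$$\theta\ge\frac1{8\Lambda M\zeta}\gg\log n.$$
Let $\Theta'$ have rows $2\theta e_j$ and zero intercepts. Then $\|\Theta'\|\le\|W\|/2$. By (7), for large $n$ its correct logit exceeds every other logit by at least $\theta$ on each training input.

We have $\mathcal L_{\rm CE}(\Theta)\le\mathcal L_{\rm CE}(\Theta')$. For weight decay this follows from optimality. For the flow, differentiate $\|\Theta(s)-\Theta'\|^2$ and use convexity and the decrease of the loss to get
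$$2t\big(\mathcal L_{\rm CE}(\Theta)-\mathcal L_{\rm CE}(\Theta')\big)\le\|\Theta'\|^2-\|\Theta-\Theta'\|^2\le0.$$

Each of the at most $2n$ training inputs therefore has loss at most $2nKe^{-\theta}$. For large $n$, this is at most $\log(1+e^{-\theta/2})$. Hence $\Delta\ge\theta/2$ on class $k$ and $\Delta\le-\theta/2$ on class $k'$. The intercepts cancel in the difference of class averages, so (11) gives
$$\theta\le\hat{\mathbb E}_k\Delta-\hat{\mathbb E}_{k'}\Delta\le2M\|u\|\le8\Lambda M\zeta\,\theta<\theta.$$
This contradiction proves the claim of Step 3.

**Step 6: test accuracy.** Let $\chi$ be the expectation of $\min\{1,\|u\|/\|u\|_\Sigma\}$ over the training set and a uniform pair of distinct classes. The minimum is taken to be one when $\|u\|_\Sigma=0$. We have shown that $\chi\le7/\Lambda+o(1)$ for every $\Lambda$, so $\chi\to0$.

For a test image, set $Y_1=Y$ and draw further distinct labels $Y_2,\dots,Y_J$ uniformly, where $J\le K$. Let $\xi_k=a_D\langle w_k,S\rangle+b_k$. The labels are exchangeable and independent of $\xi$. Hence $\xi_{Y_1}$ is the strict maximum of $\xi_{Y_1},\dots,\xi_{Y_J}$ with probability at most $1/J$.

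If the prediction is correct outside this event, then some $j\ge2$ satisfies
$$-\|w_{Y_1}-w_{Y_j}\|\le\xi_{Y_1}-\xi_{Y_j}\le0.$$
Bounding the Gaussian density shows that each such event has probability at most $\chi$. The expected accuracy is thus at most $1/J+J\chi$. Taking $J=\min\{K,\lceil\chi^{-1/2}\rceil\}$ proves the theorem. ∎

**A hidden layer can memorize.** By (7), the encoder $4\sum_k\max\{\langle e_k,x\rangle-\frac12,0\}\,v_k$ attains $\mathcal L^*$ for large $n$ when the $v_k$ form a regular simplex. For a new image, $\langle e_k,S\rangle$ is centered Gaussian with variance at most $2\ell/r$. A union bound shows that this encoder vanishes on the new image with probability tending to one.

## E. Proof of Theorem 4.2

**Part 1.** For any regular simplex, the map $W_0x=\sum_k\langle f_k,x\rangle v_k$ attains $\mathcal L^*$. Every global minimizer therefore satisfies $Wx_i=t_iv_{y_i}$, with $t_i\ge1$, for some regular simplex.

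Fix $k\ne k'$. Let $g$ be either $v_k-v_{k'}$ or a vector orthogonal to the simplex. Then $g\cdot Wx_i=0$ whenever $y_i\notin\{k,k'\}$.

Within each class–domain pair of these $K-2$ classes, subtract one input from the others. This gives $(K-2)(\ell-2)\ge r$ vectors in the range of $\Sigma$. They have a joint density, so they span that range almost surely, simultaneously for all $k,k'$. Thus $g^\top W$ vanishes on it.

The vectors $g$ considered span $\mathbb R^m$, so $W$ vanishes on the range of $\Sigma$. Every class–domain pair occurs in the training set, and hence $\phi(X)=v_Y$ almost surely.

**Part 2.** Apply Theorem 4.1 with $r_{\rm eff}=r$ and $\lambda_r=\sigma^2$.

**Part 3.** Choose a uniformly random orthonormal basis of $\mathbb R^{K+r}$. Use its first $K$ vectors as the templates in both domains and the others to span the texture. Set $a_0=a_1=1$. This model satisfies Definition 3.1 with $\nu=0$.

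By rotation invariance, the law of the $n$ training inputs and the test input, conditional on their Gram matrix, does not depend on the labels. That matrix is $\sigma^2\mathcal W+E$, where $E$ records which labels agree. The matrix $\mathcal W$ is Wishart of size $n+1$ with $r$ degrees of freedom, and is independent of the labels.

Since $r\ge n+1$, $\mathcal W$ has a density. Translations are continuous in $L^1$, so the law of $\mathcal W+E/\sigma^2$ converges in total variation to that of $\mathcal W$ as $\sigma\to\infty$. For large $\sigma$, every rule therefore has accuracy at most $1/K+\epsilon$ on average over the basis, and hence for some basis. ∎

## F. Proof of Theorem 4.3

**Part 1.** The inputs are almost surely linearly independent, so a contrastive encoder $\hat W$ exists and has $\hat R=0$. We first bound its norm.

Take $W_0$ as in Appendix E. The matrix of simplex vertices has squared operator norm $K/(K-1)\le2$. Thus
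$$\|W_0\|^2\le2KC_0^2,\qquad\mathbb E\|W_0S\|^2\le2\nu.$$

Let $\Pi$ project onto the orthogonal complement of the templates, which has codimension at most $2K\le n$. By interlacing, $\Pi\Sigma\Pi$ has at least $9n$ eigenvalues no smaller than $\lambda_{10n}$. By Lemma G.3(b), the Gram matrix of $\Pi s_1,\dots,\Pi s_n$ has smallest eigenvalue at least $n\lambda_{10n}$, with probability at least $1-e^{-n/2}$.

On this event, there is a map $W_1=W_1\Pi$ such that
$$W_1s_i=-W_0s_i\ \text{ for all }i,\qquad\|W_1\|^2\le\frac{\sum_i\|W_0s_i\|^2}{n\lambda_{10n}}.$$
The map $W_0+W_1$ kills every training texture and agrees with $W_0$ on the templates. It therefore attains $\mathcal L^*$, and
$$\|\hat W\|^2=O_P(K+\nu/\lambda_{10n}).$$

Fix $\alpha\in(0,1/2)$ and put $j=\lceil\alpha n\rceil$. Let $F$ be spanned by the templates and the first $j$ eigenvectors of $\Sigma$. Its dimension is at most $(\alpha+o(1))n$. The vector $X^\perp$ is $a_D$ times a projection of the remaining components of $S$. Since $\sum_{i>j}\lambda_i\le j\lambda_j/(\beta-1)$, Lemma G.3(a) gives $t_F=O_P(\lambda_j)$. Hence
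$$\|\hat W\|^2t_F=O_P\big(\alpha^{-\beta}(KAn^{-\beta}+\nu)\big)=o_P(1).$$

Corollary 2.5 with $\delta=1/n$ now gives $R\le C\alpha\log(2e/\alpha)+o_P(1)$, with $C$ absolute. As $\alpha$ is arbitrary, $R\to0$ in probability. Finally, $\mathrm{CMMD}^2\le4R$ and the test error is at most $2R$.

**Part 2.** Comparison with an integral gives $r_{\rm eff}\le\beta A^{1/\beta}/(\beta-1)$. By hypothesis, we can choose $r$ with
$$\ell\log^3n\ll r\ll A^{1/\beta}(\log n)^{-2/(\beta-1)}.$$
Then $r\lambda_r=Ar^{1-\beta}\gg A^{1/\beta}\log^2n$, and Theorem 4.1 applies. ∎

## G. Useful lemmas

The first lemma adds a random threshold to the hyperplane rounding of Goemans and Williamson (1995).

**Lemma G.1.** *Let $g$ be standard Gaussian in $\mathbb R^m$. Independently, let $\xi$ be zero with probability $1/2$ and uniform on $(0,1)$ otherwise. For $h\in\mathbb R^m$, a unit vector $v$, and $z=h/\max\{1,\|h\|\}$,*
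$$\tfrac1{13}\|z-v\|\le\mathbb P(g\cdot h\le\xi<g\cdot v)\le\tfrac12\|z-v\|.$$

*Proof.* Let $\vartheta$ be the angle between $h$ and $v$, with $\vartheta=\pi$ if $h=0$. Put $t=\|z\|$. The distance $\|z-v\|$ is at least $\sin\vartheta$ for $\vartheta\le\pi/2$, and at least one otherwise. Together with the triangle inequality, this gives
$$\vartheta/\pi\le\|z-v\|\le\vartheta+1-t.$$

Conditionally on $\xi=0$, the event has probability $\vartheta/(2\pi)$. This lies between $2\vartheta/13$ and $\|z-v\|/2$.

For uniform $\xi$, the event implies $g\cdot z\le\xi<g\cdot v$. Its probability is thus at most $\|z-v\|/\sqrt{2\pi}$. If $t<1$, then $h=z$, and with $G\sim\mathcal N(0,1)$ its probability is at least
$$\mathbb P(\xi<G)-\mathbb P(\xi<tG)\ge(1-t)\,\mathbb E[G\mathbf 1_{0<G<1}]\ge\tfrac2{13}(1-t).$$
Averaging the two cases proves both bounds. ∎

The second lemma is the symmetrization argument of Vapnik and Chervonenkis (1971), in a relative form that allows stratified samples.

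**Lemma G.2.** *Let $Z_1,\dots,Z_n$ be independent, with average law $\mathbb P$ and empirical law $\hat{\mathbb P}$. Consider a family of sets with at most $G$ traces on any $2n$ points, and put $\varepsilon=36\log(2G/\delta)/n$. With probability at least $1-\delta$, every set in the family satisfies $\mathbb P(E)\le4\hat{\mathbb P}(E)+\varepsilon$.*

*Proof.* Let $N$ and $N'$ count the points of $E$ in the sample and in an independent copy. If $E$ violates the bound, then $n\mathbb P(E)>8$. Chebyshev's inequality gives $N'\ge n\mathbb P(E)/2$ with probability at least $1/2$. In that case, $T=N+N'$ satisfies
$$T\ge n\varepsilon/2,\qquad N'-N\ge T/3.$$

Swap each $Z_i$ with its copy independently with probability $1/2$. This preserves the joint law and $T$, and makes $N'-N$ a sum of at most $T$ independent signs. By Hoeffding's inequality, each trace satisfies the two inequalities with probability at most $e^{-n\varepsilon/36}$. The failure probability is therefore at most $2Ge^{-n\varepsilon/36}=\delta$. ∎

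**Lemma G.3 (Gordon, 1985; Davidson and Szarek, 2001).**

(a) *If a matrix has $n$ independent $\mathcal N(0,C)$ rows, its expected operator norm is at most $\sqrt{\operatorname{tr}C}+\sqrt{n\|C\|_{\rm op}}$.*

(b) *For $N\ge n$ and $a\ge0$, an $n\times N$ standard Gaussian matrix has smallest singular value at least $\sqrt N-\sqrt n-a$ with probability at least $1-e^{-a^2/2}$.*

Part (a) extends to trace-class covariances by finite-dimensional truncation and monotone convergence.
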